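\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Moment Problem in arbitrary codimension]{The Moment Problem in arbitrary codimension: a sharp integrability condition and analytic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the norm convergence of alternating projections between the positive cone of a Hilbert lattice $L^2(Y,\mu)$ and an affine subspace of finite codimension $N$ which meets it. The first result is an integrability criterion. When the subspace is the orthogonal of $u,v_1,\ldots,v_{N-1}$ with $u>0$, it says that the sequences converge as soon as the ratios $v_i/u$ belong to $L^{2N-2}(u^2\mu)$. For every $N\geq3$ the exponent $2N-2$ cannot be lowered. The second result concerns Lebesgue measure: if the constraints are globally subanalytic, for instance piecewise polynomial or analytic on a compact box, norm convergence holds in every codimension and from every starting point. The rate is polynomial for bounded starting points with bounded support. An explicit example shows that analytic cannot be replaced by $C^\infty$.
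\end{abstract}
\maketitle

\section{Introduction}

The {\em convex feasibility problem} asks for a common point of two closed convex subsets $A$ and $B$ of a real Hilbert space $X$. The oldest method for solving it builds, from a point $b^0\in X$, the {\em alternating projection sequences}
$$
a^{n+1}\coloneqq P_A(b^n),\qquad b^{n+1}\coloneqq P_B(a^{n+1}).
$$
They converge in norm when $A$ and $B$ are subspaces (von Neumann \cite{vN}), and weakly whenever $A\cap B\neq\emptyset$ (Bregman \cite{Br}). Hundal \cite{Hu} showed that norm convergence can fail; see \cite{MR} for a simplification, and \cite{BT,BLW} for recent examples concerning Ces\`aro means and the Douglas--Rachford method. These examples use cones built for the purpose, and they leave open what happens in the problems to which the method is actually applied.

A basic problem of this kind is the {\em moment problem}: one looks for a non-negative function with $N$ prescribed linear measurements. Here $X$ is a Hilbert lattice, $B=X^+$ is its positive cone, and $A$ is a translate of $V^\perp$, where the space of constraints $V$ has dimension $N$. Let $Q$ be the orthogonal projection on $V$ and assume $A\cap B\ne\emptyset$. Bauschke and Borwein \cite[Section 5]{BB} obtained norm convergence in each of these cases:
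\begin{itemize}
\item $Q(B)\subseteq B$;
\item $V\cap B=\{0\}$;
\item $N=1$.
\end{itemize}
They conjectured that it holds for every $N$. Borwein, Sims and Tam \cite{BST} extended results of this type to reflection methods. Battistoni and Miglierina \cite{BM} treated the linear subspaces $A$ for which $V$ has a basis of disjoint vectors and, under sign conditions, some subspaces of $\ell^2(\N)$ for which the supports overlap in a finite set. On the basis of examples with $N=2$, they also suggested that the speed of decay of the constraints plays no role \cite[Remark 6]{BM}. The general problem is listed as open in \cite[Section 4]{BDDM}.

Our aim is to prove the conjecture in all codimensions for large classes of constraints with arbitrary signs and overlaps, and to locate the boundary of these classes. It turns out that from $N=3$ on the speed of decay does matter, and that there is an exact threshold. If $A=V^\perp$ and $V=\spa\{u,v_1,\ldots,v_{N-1}\}\subset\ell^2(\N)$, where all components of $u$ are positive, we obtain norm convergence whenever
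$$
\sum_n \Big|\frac{v_{i,n}}{u_n}\Big|^{p}\,u_n^2<\infty\quad\text{for all }i,\qquad\text{with } p=2N-2,
$$
and we show that no smaller $p$ is enough. So the conjecture is false without some assumption. On the other hand, we prove that it is true, with a polynomial rate, for polynomial, trigonometric and spline moments on boxes of any dimension, and more generally for subanalytic constraints. Polynomial rates are known for semialgebraic and subanalytic sets in finite dimension \cite{BLY,NR}, where they come from H\"older error bounds or \L ojasiewicz inequalities. In our setting the couple $(A,B)$ need not satisfy any error bound, even on bounded sets.

The plan is the following. Section 2 collects the notation and the basic estimates, and associates to the problem an increasing family of finite-dimensional convex bodies.

In Section 3 we show that norm convergence can fail only if these bodies repeatedly stop growing, in some direction, for a long time. We also give a criterion which produces such failures.

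Section 4 contains the main result, namely the integrability condition for general affine subspaces (Theorem \ref{ThmMain}) and its sharpness (Theorem \ref{ThmSharp}).

Section 5 deals with subanalytic constraints (Theorem \ref{ThmAnalytic}) and with a counterexample made of three elementary $C^\infty$ functions on $[0,1]$ (Theorem \ref{ThmSmooth}).

\section{Preliminary notions}

Every Hilbert lattice is isometrically lattice isomorphic to some $L^2(Y,\mu)$ \cite[Cor.~2.7.5]{MN}, so we take $X=L^2(Y,\mu)$ and $B=X^+$. Then $P_B(x)=x^+$, and $|x|=x+2x^-$. Relations between functions are meant almost everywhere, and $\chi_H$ is the characteristic function of $H$. The symbols $A,V,Q,N$ keep their meaning, and {\em we always assume $A\cap B\neq\emptyset$}. The letters $C,c$ denote positive constants, possibly changing from line to line, which may depend on the data and on the starting point but not on running indices or parameters.

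\subsection{Constraints disjoint from the solutions}
Define
$$
V_0\coloneqq\{s\in V\colon \ip{|s|}{x}=0\text{ for every }x\in A\cap B\},\qquad m\coloneqq\dim V_0\le N,
$$
and let $Q_0$ be the orthogonal projection on $V_0$. Let $w$ be the sum of the moduli of an orthonormal basis of $V_0$, and put $E\coloneqq\{w>0\}$. Thus $|s|\le\|s\|w$ for $s\in V_0$, and every point of $A\cap B$ vanishes on $E$. For instance, if $A=V^\perp$ and $V$ contains a function $u>0$, then $A\cap B=\{0\}$, $V_0=V$ and $E=Y$.

Fix $\bar x\in A\cap B$ such that the kernel of the seminorm $s\mapsto\ip{|s|}{\bar x}$ on $V$ has minimal dimension. The kernel associated with a midpoint is the intersection of the two kernels, so this minimal kernel is $V_0$. Since $V$ has finite dimension, there is $C_0$ with
\begin{equation}\label{EqSeminorm}
\|s-Q_0s\|\le C_0\ip{|s|}{\bar x}\qquad\forall s\in V.
\end{equation}
The next lemma is a form of facial reduction, an idea which goes back to \cite{BW}.

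\begin{lem}\label{LemFace}
\begin{itemize}
\item[a)] For every $x\in B$,
$$\dist(x,A\cap B)\le C(1+\|x\|)\big(\|x\chi_E\|+\dist(x,A)\big).$$
\item[b)] If $H\subseteq E$ has positive measure, there is $u\in V_0$ with $u\chi_H\ge0$ and $u\chi_H\neq0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $y\perp V_0$ and $t\ge C_0\|Qy\|$. By \eqref{EqSeminorm}, $\ip{y}{s}=\ip{Qy}{s-Q_0s}\le t\ip{|s|}{\bar x}$ on $V$. The Hahn--Banach theorem extends this functional to $X$ with the same bound, so that
\begin{equation}\label{EqHB}
\text{there is }y'\in X\text{ with }Qy'=Qy\text{ and }|y'|\le t\bar x.
\end{equation}

a) Take $y=x\chi_{Y\setminus E}-\bar x$ and $t=C_0(\|x\chi_E\|+\dist(x,A))$. The point $(x\chi_{Y\setminus E}-y'+t\bar x)/(1+t)$ lies in $A\cap B$, at distance at most $t(\|x\|+2\|\bar x\|)$ from $x\chi_{Y\setminus E}$.

b) Otherwise, by compactness, $\|s\chi_H\|\le C\|s^-\|$ on $V_0$. Hence $z_0\coloneqq w\chi_H\neq 0$ satisfies $\ip{z_0}{s}\le C\|s^-\|$ on $V_0$. The map $x\mapsto C\|x^-\|$ is sublinear and continuous, so there is $z_1\in X$ with $y\coloneqq z_0+z_1\perp V_0$ and $-\ip{z_1}{x}\le C\|x^-\|$ on $X$. The last inequality forces $z_1\ge0$. Apply \eqref{EqHB} to $y$ with some $t>0$. Then $\bar x+(y-y')/t$ belongs to $A\cap B$ and is at least $z_0/t$, although it must vanish on $E$.
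\end{proof}

\subsection{A family of convex bodies}
For $\lambda\ge1$ and a linear functional $\ell$ on $V_0$, set
$$
W_\lambda\coloneqq\{s\in V_0\colon \|s\|\le\lambda,\ \|s^-\|\le1\},\qquad K_\lambda\coloneqq\conv(W_\lambda\cup-W_\lambda),\qquad h_\lambda(\ell)\coloneqq\max_{W_\lambda}|\ell|.
$$
The set $K_\lambda$ is a symmetric convex body in $V_0$, and the norm $h_\lambda$ is its support function. Clearly
\begin{equation}\label{EqNested}
K_\lambda\subseteq K_{t\lambda}\subseteq tK_\lambda\qquad\forall t\ge1.
\end{equation}

\begin{lem}\label{LemAuerbach}
For every $\lambda\geq 1$ there are $f_1,\ldots,f_m\in W_\lambda$ such that $|s|\le\sum_i|f_i|$ for all $s\in K_\lambda$.
\end{lem}

\begin{proof}
As in Auerbach's lemma, choose $f_1,\ldots,f_m\in W_\lambda$ whose determinant has maximal modulus. By Cramer's rule, the coordinates in this basis of any point of $W_\lambda$, and hence of $K_\lambda$, lie in $[-1,1]$.
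\end{proof}

\subsection{Results on alternating projections}
After one step we may assume $b^0\in B$. By \cite{Br}, $\{b^n\}$ converges weakly to a point $b\in A\cap B$. Since $\|a^{n+1}-b\|\le\|b^n-b\|$, it is enough to study $\{b^n\}$. Put
$$
q^n\coloneqq Q(b^n-\bar x),\qquad S^n\coloneqq\sum_{k<n}q^k,\qquad x^n\coloneqq b^n\chi_E,\qquad \delta_n\coloneqq\|b^n-b\|.
$$
Then $x^n\to0$ weakly, and $b^{n+1}=(b^n-q^n)^+$. The sums $S^n$ also appear in \cite[Section 3]{BST}. Pointwise, the iteration is Lindley's recursion from queueing theory \cite{Li}, and induction gives its classical solution
\begin{equation}\label{EqLindley}
b^n=\max\{b^0-S^n,\ S^1-S^n,\ \ldots,\ S^n-S^n\}.
\end{equation}
We first record some standard estimates.

\begin{lem}\label{LemEnergy}
One has $\|q^n\|^2\le\delta_n^2-\delta_{n+1}^2$ and $\|b^{n+1}-b^n\|^2\le\|q^n\|^2-\|q^{n+1}\|^2$. Consequently $n\|q^n\|^2\to0$ and
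$$
\sqrt n\,\|q^n\|\le\delta_0,\qquad\sum_{k<n}\|q^k\|\le\sqrt n\,\delta_0,\qquad\sum_{n\geq 0}(n+1)\|b^{n+1}-b^n\|^2\le\delta_0^2.
$$
\end{lem}

\begin{proof}
We have $\delta_{n+1}^2\le\|a^{n+1}-b\|^2=\delta_n^2-\|q^n\|^2$. Since $b^n\in B$ and $b^{n+1}=P_B(a^{n+1})$,
$$
\|a^{n+1}-b^{n+1}\|^2+\|b^{n+1}-b^n\|^2\le\|a^{n+1}-b^n\|^2=\|q^n\|^2,
$$
while $\|q^{n+1}\|=\dist(b^{n+1},A)\le\|a^{n+1}-b^{n+1}\|$. So $\|q^n\|^2$ is non-increasing, has sum at most $\delta_0^2$, and dominates $\sum_{k\ge n}\|b^{k+1}-b^k\|^2$. The remaining claims follow.
\end{proof}

For $z\in A\cap B$ the sequence $\|b^n-z\|$ is non-increasing, so $\|b-z\|\le\|b^n-z\|$. Thus $\delta_n\le2\dist(b^n,A\cap B)$, and Lemma \ref{LemFace} gives
\begin{equation}\label{EqError}
\delta_n\le C\big(\|x^n\|+\|q^n\|\big).
\end{equation}
If $m=0$, this inequality and Lemma \ref{LemEnergy} give convergence at a geometric rate. In the proofs we therefore assume $m\ge1$.

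\section{Criteria for convergence and for divergence}

The bodies $K_\lambda$ control the sequence from two sides. Up to a fixed function, $b^n$ is dominated by the moduli of $m$ elements of $W_{\sqrt n}$. At the same time, its scalar product with the modulus of any element of $W_{\sqrt n}$ is bounded.

\begin{lem}\label{LemKey}
Let $v_1,\ldots,v_N$ be a basis of $V$. There is $C$ such that, with $g\coloneqq b^0+C\sum_i|v_i|$, the following hold for every $n\ge1$.
\begin{itemize}
\item[a)] If $0\le k\le n$ and $s=S^n-S^k$, then $\|s-Q_0s\|+\|(Q_0s)^-\|\le C\|b^n-b^k\|$. Moreover $Q_0s\in CK_{\sqrt n}$.
\item[b)] If $Q_0(S^n-S^k)\in\rho K_{\sqrt n}$ for all $0\le k\le n$, then $b^n\le g+\rho\sum_{i=1}^m|f_i|$ for some $f_i\in W_{\sqrt n}$.
\item[c)] If $f\in W_{\sqrt n}$, then $\ip{x^n}{|f|}\le\sqrt n\,\|q^n\|+2\|x^n\|\le C$.
\end{itemize}
\end{lem}

\begin{proof}
a) From $b^{i+1}\ge b^i-q^i$ we get $s\ge b^k-b^n$, so $\|s^-\|\le\|b^n-b^k\|$. Since $\ip{q^i}{b^i-\bar x}=\|q^i\|^2$,
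$$
\|b^{i+1}\|^2\le\|b^i-q^i\|^2\le\|b^i\|^2-2\ip{q^i}{\bar x}.
$$
Summing, $2\ip{s}{\bar x}\le\|b^k\|^2-\|b^n\|^2\le C\|b^n-b^k\|$. Now \eqref{EqSeminorm} and $|s|=s+2s^-$ give the bound for $\|s-Q_0s\|$, and $\|(Q_0s)^-\|\le\|s^-\|+\|s-Q_0s\|$. The last claim follows because $\{b^n\}$ is bounded and $\|s\|\le\sqrt n\,\delta_0$.

b) By \eqref{EqLindley}, $b^n\le b^0+\max_{k\le n}|S^n-S^k|$. By a), the vectors $(I-Q_0)(S^n-S^k)$ stay in a bounded subset of $V$, so their moduli are at most $C\sum_i|v_i|$. Lemma \ref{LemAuerbach} takes care of $Q_0(S^n-S^k)$.

c) The function $f$ vanishes outside $E$ and is orthogonal to $\bar x$. Hence $\ip{x^n}{|f|}=\ip{q^n}{f}+2\ip{x^n}{f^-}$.
\end{proof}

\begin{prop}\label{PropStall}
Assume that $\{b^n\}$ does not converge in norm. Then there are a constant $C$, numbers $1\le\lambda_1<\lambda_2<\cdots$ and non-zero linear functionals $\ell_k$ on $V_0$ such that
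$$
h_{\lambda_{k+1}}(\ell_k)\le C\,h_{\lambda_k}(\ell_k)\quad\forall k\qquad\text{and}\qquad\sum_k\frac1{\log(\lambda_{k+1}/\lambda_k)}<\infty.
$$
\end{prop}

\begin{proof}
The sequence $\delta_n$ decreases to a positive limit. By \eqref{EqError} and Lemma \ref{LemEnergy}, there are $r>0$ and $n_1\ge1$ such that $\|x^n\|\ge r$ and $\|b^{n+1}-b^n\|\le r/4$ for $n\ge n_1$. Let $n_{k+1}$ be the first $n>n_k$ with $\|x^n-x^{n_k}\|\ge r/4$; it exists because $x^n\to0$ weakly. Put $\lambda_k\coloneqq\sqrt{n_k}$. The Cauchy--Schwarz inequality gives
$$
\frac{r^2}{16}\le\log\frac{n_{k+1}}{n_k}\sum_{n_k\le n<n_{k+1}}(n+1)\|b^{n+1}-b^n\|^2,
$$
so the series in the statement converges by Lemma \ref{LemEnergy}.

Let $y^k\coloneqq x^{n_{k+1}}$. Since $\|y^k-x^{n_k}\|\le r/2$, parts a) and b) of Lemma \ref{LemKey} provide $f_1,\ldots,f_m\in W_{\lambda_k}$ with
$$
\frac{r^2}2\le\ip{y^k}{x^{n_k}}\le\ip{y^k}{g}+C\sum_i\ip{y^k}{|f_i|}.
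$$
As $\ip{y^k}{g}\to0$, for all large $k$ there is $f\in W_{\lambda_k}$ with $\ip{y^k}{|f|}\ge c$. Define $\ell_k(s)\coloneqq\ip{y^k\operatorname{sign}f}{s}$. Then $h_{\lambda_k}(\ell_k)\ge c$, whereas $h_{\lambda_{k+1}}(\ell_k)\le C$ by Lemma \ref{LemKey} c). It remains to discard finitely many indices.
\end{proof}

The opposite criterion adapts Hundal's mechanism \cite{Hu,MR}, in which the sequence follows a slowly turning curve of almost feasible points. We only keep track of a scalar product, so the iterates never have to be computed.

\begin{prop}\label{PropDiverge}
Let $A=V^\perp$ and $A\cap B=\{0\}$. Assume that there are $z^i\in B$ whose norms tend to a finite positive limit, vectors $s^i\in V$, and a non-decreasing sequence $\lambda_i\ge1$ such that
$$
\varepsilon_i\coloneqq\lambda_i\|Qz^i\|+\frac{\|s^i\|}{\lambda_i}+\|(z^{i+1}-z^i+s^i)^-\|
$$
is summable. Then, for $j$ large, the sequences starting from $b^0=z^j$ do not converge in norm.
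\end{prop}

\begin{proof}
Here $b=0$ and $\|b^n\|\le\delta_0=\|z^j\|$. Put $n_{j-1}\coloneqq0$ and $n_i\coloneqq\lceil\lambda_i^2\rceil$ for $i\ge j$. Since $z^i\ge0$, we have $\ip{b^{n+1}}{z^i}\ge\ip{b^n}{z^i}-\|q^n\|\|Qz^i\|$. So Lemma \ref{LemEnergy} gives
$$
\ip{b^{n_i}}{z^i}\ge\ip{b^{n_{i-1}}}{z^i}-2\delta_0\lambda_i\|Qz^i\|.
$$
Since $b^{n_i}\ge0$ and $\ip{b^{n_i}}{s^i}=\ip{q^{n_i}}{s^i}\le\delta_0\|s^i\|/\lambda_i$, we also have
$$
\ip{b^{n_i}}{z^{i+1}}\ge\ip{b^{n_i}}{z^i}-\delta_0\frac{\|s^i\|}{\lambda_i}-\delta_0\|(z^{i+1}-z^i+s^i)^-\|.
$$
By induction, $\ip{b^{n_i}}{z^{i+1}}\ge\|z^j\|\big(\|z^j\|-2\sum_{l\ge j}\varepsilon_l\big)$ for all $i\ge j$, and the right-hand side is positive when $j$ is large.

We claim that $z^i\to0$ weakly. Indeed $Qz^i\to0$, so every weak cluster point of $\{z^i\}$ lies in $A\cap B$. If $\{b^n\}$ converged in norm, it would be relatively compact, and $\ip{b^{n_i}}{z^{i+1}}$ would tend to $0$.
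\end{proof}

\section{Main result: the critical exponent $2N-2$}

\begin{thm}\label{ThmMain}
Let $X=L^2(Y,\mu)$, and let $A$ be a closed affine subspace of codimension $N\ge3$ which meets $B=X^+$. Assume that there is $u\in V_0$, with $u>0$ on $E$, such that
\begin{equation}\label{EqCondition}
\int_E\Big|\frac vu\Big|^{2N-2}u^2\,d\mu<\infty\qquad\forall v\in V_0.
\end{equation}
Then, from every starting point, the alternating projection sequences converge in norm to a point of $A\cap B$.

In particular, this happens if $A=(\spa\{u,v_1,\ldots,v_{N-1}\})^\perp$ with $u>0$ and $v_i/u\in L^{2N-2}(u^2\mu)$ for all $i$.
\end{thm}

We first give an example which lies outside the earlier results.

\begin{rmk}
In $\ell^2(\N)$, let $A=V^\perp$, where $V$ is spanned by
$$
u=(n^{-2})_{n\ge1},\qquad v_1=(n^{-3/2}\cos n)_{n\ge1},\qquad v_2=(n^{-3/2}\sin n)_{n\ge1}.
$$
Condition \eqref{EqCondition} reads $\sum_nv_{i,n}^4/u_n^2<\infty$, and it holds. The integers are equidistributed modulo $2\pi$, so $V\cap B$ is the ray generated by $u$. Hence $V\cap B\neq\{0\}$, and $Q(B)\not\subseteq B$ because $Q(B)$ spans $V$. For the same reason the support of every non-zero element of $V$ has density one, so the theorems of \cite{BM} do not apply either.
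\end{rmk}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
We compare a lower and an upper bound for the volume of $K_\lambda$. Normalize $\|u\|=1$, and put $p\coloneqq2N-2$ and $\kappa\coloneqq1-2/p=1-1/(N-1)>0$. All norms on $V_0$ are equivalent, so $\int_E|v|^pu^{2-p}\,d\mu\le C\|v\|^p$ for $v\in V_0$. Therefore
$$
\Big\|\Big(\frac\lambda2u\pm v\Big)^-\Big\|^2\le\int_{\{|v|>\lambda u/2\}}v^2\,d\mu\le C\lambda^{2-p}\|v\|^p.
$$
Hence there is $c_0\in(0,1/2]$ such that $\|v\|\le c_0\lambda^\kappa$ implies $\frac\lambda2u\pm v\in W_\lambda$, and so $v\in K_\lambda$. Also $\lambda u\in K_\lambda$. Thus $K_\lambda$ contains the ellipsoid
$$
\mathcal E_\lambda\coloneqq\Big\{\alpha u+v\colon v\in V_0,\ v\perp u,\ \frac{\alpha^2}{\lambda^2}+\frac{\|v\|^2}{\lambda^{2\kappa}}\le\frac{c_0^2}4\Big\}.
$$
Since $m\le N$, its $m$-dimensional volume satisfies
\begin{equation}\label{EqVolume}
\vol\mathcal E_\lambda=c\,\lambda^{1+(m-1)\kappa}\ge c\,\lambda^{m-1}.
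\end{equation}

Suppose that norm convergence fails, and take $\lambda_k,\ell_k$ from Proposition \ref{PropStall}, with $h_{\lambda_k}(\ell_k)=1$. Put $t_k\coloneqq\lambda_{k+1}/\lambda_k$ and $\eta\coloneqq C/t_k$, where $C$ is the constant of that proposition. By \eqref{EqNested},
$$
t_k^{-1}K_{\lambda_{k+1}}\subseteq Z\coloneqq\{s\in K_{\lambda_k}\colon|\ell_k(s)|\le\eta\}.
$$
Choose $s_0\in K_{\lambda_k}$ with $\ell_k(s_0)=1$. The sets $Z+3j\eta s_0$, for integers $0\le j\le1/\eta$, are disjoint and contained in $4K_{\lambda_k}$. So $\vol Z\le4^m\eta\vol K_{\lambda_k}$, and
$$
\vol K_{\lambda_{k+1}}\le4^mC\,t_k^{m-1}\vol K_{\lambda_k}.
$$
Iterating and using \eqref{EqVolume}, we find $C_1$ with $\vol K_{\lambda_k}\le C_1^k\vol\mathcal E_{\lambda_k}$ for all $k\geq 1$.

If $s\in K_\lambda$ lies on the boundary of $\rho\mathcal E_\lambda$, then $K_\lambda$ contains the cone with vertex $s$ over the conjugate central section of $\mathcal E_\lambda$. The volume of this cone is $c_m\rho\vol\mathcal E_\lambda$, with $c_m>0$ depending only on $m$. It follows that $K_{\lambda_k}\subseteq C_2^k\mathcal E_{\lambda_k}$ for some $C_2$, and so
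$$
t_k^\kappa C_2^{-k}K_{\lambda_k}\subseteq t_k^\kappa\mathcal E_{\lambda_k}\subseteq\mathcal E_{\lambda_{k+1}}\subseteq K_{\lambda_{k+1}}.
$$
Applying $\ell_k$, we obtain $t_k^\kappa\le CC_2^k$, that is, $\log t_k=O(k)$. Since the harmonic series diverges, this contradicts $\sum_k1/\log t_k<\infty$.
\end{proof}

\begin{rmk}
For $N=2$ the critical exponent equals $2$, and accordingly no assumption is needed. By Lemma \ref{LemFace} b), $V_0$ contains a unit vector $u\ge0$. If $m=1$, then $h_\lambda=\lambda h_1$ and Proposition \ref{PropStall} gives convergence. If $m=2$, complete $u$ to an orthonormal basis $\{u,v\}$ of $V=V_0$ and write $S^n=\alpha_nu+\beta_nv$; the sequence $\alpha_n$ is non-decreasing. If $\beta_n$ is bounded, \eqref{EqLindley} gives $\|x^n\|^2\le\ip{x^n}{b^0+C|v|}\to0$. Otherwise, up to changing the sign of $v$, we have $\beta_n=\max_{k\le n}|\beta_k|$ for infinitely many $n$. For these $n$, \eqref{EqLindley} gives $b^n\le b^0+2\beta_nv^-$ everywhere and $b^n\le(b^0-\beta_nv)^+$ on $\{v\ge0\}$. Hence $\beta_n\ip{x^n}{v^+}\le\ip{x^n}{b^0}$ and
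$$
\|x^n\|^2\le\ip{x^n}{b^0}+2\beta_n\ip{x^n}{v^+-v}\le3\ip{x^n}{b^0}+2\|S^n\|\|q^n\|\to0.
$$
In both cases $\delta_n\to0$, by \eqref{EqError} and monotonicity. This agrees with \cite[Remark 6]{BM}.
\end{rmk}

We now show that the exponent is optimal in every codimension.

\begin{thm}\label{ThmSharp}
Let $N\ge3$. There are linearly independent $u,v_1,\ldots,v_{N-1}\in\ell^2(\N)$, with $u_n>0$ for all $n$ and
$$
\sum_n\Big|\frac{v_{i,n}}{u_n}\Big|^pu_n^2<\infty\qquad\text{for all }i\text{ and all }2\le p<2N-2,
$$
such that, for some starting point, the alternating projection sequences with respect to $A=(\spa\{u,v_1,\ldots,v_{N-1}\})^\perp$ and $B=(\ell^2(\N))^+$ do not converge in norm.
\end{thm}

\begin{proof}
Let $d\coloneqq N-1\ge2$, and let $k_0$ be a large integer. Relabel the standard basis as $e_k$ and $e_{k,j}$, where $k\ge k_0$ and $0\le j<k^2$. For $-1\le j\le k^2$ put
$$
\varphi_{k,j}\coloneqq\frac{\pi j}{2k^2},\qquad\theta_{k,j}\coloneqq\exp(-dk^5-jk),\qquad\theta_k\coloneqq\theta_{k,k^2},\qquad r_k\coloneqq\exp\big(-(d-1)k^5+k^{9/2}\big).
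$$
The numbers $\theta_{k,j}$ decrease in the lexicographic order, and $r_k$ decreases. Define
\begin{align*}
u&\coloneqq\sum_k\theta_ke_k+\sum_{k}\sum_{0\le j<k^2}k^4\theta_{k,j}e_{k,j},\\
w_k&\coloneqq e_k-k^4\sum_{0\le j<k^2}\cos\varphi_{k,j}\,e_{k,j}-(k-1)^4\sum_{0\le j<(k-1)^2}\sin\varphi_{k-1,j}\,e_{k-1,j},\\
v_i&\coloneqq\sum_{k\equiv i\ (\mathrm{mod}\ d)}r_kw_k\qquad(1\le i\le d),
\end{align*}
where the last sum in $w_k$ is omitted for $k=k_0$.

\smallskip
{\em Integrability.} We have $|w_k|\le u/\theta_k$ and $\|w_k\|\le2k^5$. For $p\ge2$, the norm of $r_kw_k/u$ in the space $\ell^p$ with weight $u^2$ is therefore at most
$$
r_k\theta_k^{2/p-1}\|w_k\|^{2/p}\le\exp\big((1-2d/p)k^5+o(k^5)\big).
$$
This is summable for $p<2d$, and the case $p=2$ shows that $v_i\in\ell^2$. For $k\equiv i$, the $e_k$-coordinate of $\alpha u+\sum_l\alpha_lv_l$ is $\alpha\theta_k+\alpha_ir_k$. Since $\theta_k/r_k\to0$, the $N$ vectors are independent. Let $V$ be their span. As $u>0$, we have $A\cap B=\{0\}$, and it remains to verify the assumptions of Proposition \ref{PropDiverge}, with the pairs $(k,j)$, $0\le j<k^2$, ordered lexicographically.

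\smallskip
{\em The points $z$.} Let
$$
y^{k,j}\coloneqq\cos\varphi_{k,j}\,e_k+\sin\varphi_{k,j}\,e_{k+1},\qquad z^{k,j}\coloneqq y^{k,j}+k^{-4}e_{k,j},
$$
and note that the first formula gives $y^{k,k^2}=y^{k+1,0}$. The vector $z^{k,j}\in B$ is orthogonal to every $w_l$, its norm tends to $1$, and $\ip{z^{k,j}}{u}\le3\theta_{k,j}$. Hence $\|Qz^{k,j}\|\le C\theta_{k,j}$.

\smallskip
{\em The vectors $s$.} For $k\equiv i$ write
$$
\hat w_k\coloneqq v_i/r_k=w_k'+w_k+w_k''\in V,
$$
where $w_k'$ and $w_k''$ collect the terms $(r_l/r_k)w_l$ with $l<k$ and $l>k$ respectively. Clearly $\|w_k''\|=O(e^{-k})$. The ratio $r_l/\theta_l$ at least doubles at each step, so
\begin{equation}\label{EqOld}
\max\{|w_k'|,|w_{k+1}'|\}\le\frac{2r_{k+1-d}}{\theta_{k+1-d}\,r_{k+1}}\,u\le\frac u{\theta_{k,-1}}.
\end{equation}
The second inequality holds for $k_0$ large, because
$$
\log\frac{r_{k+1-d}}{r_{k+1}}=5d(d-1)k^4-\tfrac92dk^{7/2}+O(k^3),\qquad\log\frac{\theta_{k,-1}}{\theta_{k+1-d}}=-5d(d-1)k^4+O(k^3).
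$$

Fix $(k,j)$ and write $\varphi=\varphi_{k,j}$. The $e_{k,l}$-coordinate of $\sin\varphi\,w_k-\cos\varphi\,w_{k+1}$ is $k^4\sin(\varphi_{k,l}-\varphi)$, which is non-negative for $l\ge j$. Its $e_{k+1,l}$-coordinates are non-negative, and its $e_{k-1,l}$-coordinates are at least $-(k-1)^4$. Therefore
\begin{equation}\label{EqCurrent}
\sin\varphi\,w_k-\cos\varphi\,w_{k+1}+\frac u{\theta_{k,j-1}}\ge\sin\varphi\,e_k-\cos\varphi\,e_{k+1}.
\end{equation}
With $\omega_k\coloneqq\pi/(2k^2)$, define
$$
s^{k,j}\coloneqq\sin\omega_k\Big(\sin\varphi\,\hat w_k-\cos\varphi\,\hat w_{k+1}+\frac{3u}{\theta_{k,j-1}}\Big)\in V.
$$
Since $y^{k,j+1}=\cos\omega_k\,y^{k,j}-\sin\omega_k(\sin\varphi\,e_k-\cos\varphi\,e_{k+1})$, inequalities \eqref{EqOld} and \eqref{EqCurrent} show that the successor $\tilde z$ of $z^{k,j}$ satisfies
$$
\tilde z-z^{k,j}+s^{k,j}\ge-(1-\cos\omega_k)y^{k,j}-k^{-4}e_{k,j}-|w_k''|-|w_{k+1}''|.
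$$
The right-hand side has norm $O(k^{-4})$. Moreover $\|s^{k,j}\|\le C/\theta_{k,j-1}$, because $r_{k+1}\ge\theta_{k,-1}$.

Finally, take the increasing sequence $\lambda_{k,j}\coloneqq e^{k/2}/\theta_{k,j-1}=e^{-k/2}/\theta_{k,j}$. Then $\varepsilon_{k,j}=O(k^{-4})$. There are $k^2$ values of $j$ for each $k$, so Proposition \ref{PropDiverge} applies.
\end{proof}

\section{A step further in $L^2(\Omega)$: analytic constraints}

Condition \eqref{EqCondition} can fail even for polynomials, since $u$ may vanish to high order. We now show that for such constraints it is not needed.

By {\em subanalytic} we always mean globally subanalytic, that is, definable in the structure $\R_{\rm an}$; see \cite{DM2}. This class contains the semialgebraic sets and functions, and the restrictions to compact boxes of functions which are real analytic in a neighbourhood. It is stable under algebraic and lattice operations, composition, and definitions by finitely many cases. We use the following known facts.
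\begin{itemize}
\item[(F1)] The structure $\R_{\rm an,exp}$, obtained by adding the exponential function, is o-minimal \cite{DM1}. Hence a function of one variable definable in it is $C^1$ near $+\infty$, has a definable derivative there, and has a limit in $[-\infty,+\infty]$ \cite{DM2}.
\item[(F2)] If $F(s,y)$ is subanalytic and integrable in $y$ for every $s$, then $s\mapsto\int F(s,y)\,dy$ is a polynomial in subanalytic functions and logarithms of positive subanalytic functions \cite{CLR,CM}. In particular it is definable in $\R_{\rm an,exp}$.
\item[(F3)] A subanalytic function of one variable has a convergent Puiseux expansion at $+\infty$ \cite{vdD}. So, when $s=R$ is a large real parameter, the integral in (F2) is a polynomial in $\log R$ whose coefficients are Puiseux series. If it tends to $0$ as $R\to+\infty$, it is therefore $O(R^{-\varepsilon})$ for some $\varepsilon>0$.
\end{itemize}

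\begin{thm}\label{ThmAnalytic}
Let $\Omega\subseteq\R^\nu$ be a subanalytic set with Lebesgue measure, and let $v_1,\ldots,v_N\in X=L^2(\Omega)$ be subanalytic. Let $\bar y\in\R^N$ be such that
$$
A\coloneqq\{x\in X\colon\ip x{v_i}=\bar y_i\text{ for }1\le i\le N\}
$$
meets $B=X^+$. Then, from every starting point $b^0\in X$, the alternating projection sequences converge in norm to a point $b\in A\cap B$.

If $|b^0|$ is dominated by a subanalytic function in $X$, for instance if $b^0$ is bounded with bounded support, then $\|b^n-b\|=O(n^{-\alpha})$ for some $\alpha>0$.
\end{thm}

\begin{rmk}\label{RmkPolynomial}
Let $\Omega=(0,1)$ and $A=V^\perp$, where $V$ is spanned by
$$
u=t^4(1-t)^4,\qquad v_1=1-2t,\qquad v_2=t(1-t)^3(1-2t).
$$
The signs near the endpoints show that $V\cap B$ is the ray generated by $u$. Thus the conditions of \cite{BB,BM} fail, and so does \eqref{EqCondition}, while Theorem \ref{ThmAnalytic} applies. Normalized characteristic functions of short intervals lie in $B$, are arbitrarily close to $A$, and have distance $1$ from $A\cap B=\{0\}$. So there is no error bound, and no rate can be uniform on the unit ball.
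\end{rmk}

The proof needs two lemmas, both under the assumptions of Theorem \ref{ThmAnalytic}. Note that $w$ and $E$ are subanalytic. The first lemma iterates facial reduction, in the spirit of Sturm's error bounds \cite{St}.

\begin{lem}\label{LemMajorant}
Let $f\in X^+$ be subanalytic. There are $C,\varepsilon>0$ such that for every $R\ge1$ some $s\in V_0$ satisfies $\|s\|\le CR$ and $\|(f\chi_E-s)^+\|\le CR^{-\varepsilon}$.
\end{lem}

\begin{proof}
Call a subanalytic set $G\subseteq E$ {\em good} if the statement holds, for every such $f$, with $\chi_G$ in place of $\chi_E$. The empty set is good. Let $G$ be good and let $H\coloneqq E\setminus G$ have positive measure. Take $u$ from Lemma \ref{LemFace} b) and put $G'\coloneqq G\cup(H\cap\{u>0\})$. As $u$ vanishes outside $G'$, for $R\ge1$ we have
$$
f\chi_{G'}-Ru\le(f-Ru)^+\chi_{G'\setminus G}+R(f+|u|)\chi_G.
$$
The norm of the first term on the right tends to $0$ by dominated convergence, so it is $O(R^{-\varepsilon})$ by (F3). Since $G$ is good, there is $M\geq 1$ such that for every $R\geq 1$ some $s'\in V_0$ satisfies $\|s'\|\le CR^M$ and $\|((f+|u|)\chi_G-s')^+\|\le CR^{-2}$. Then $s\coloneqq R(u+s')$ satisfies
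$$
\|s\|\le CR^{M+1},\qquad\|(f\chi_{G'}-s)^+\|\le C(R^{-\varepsilon}+R^{-1}).
$$
Taking $R^{M+1}$ as the new parameter, we see that $G'$ is good. The space of restrictions of $V_0$ to $E\setminus G'$ has smaller dimension than the space of restrictions to $E\setminus G$. After at most $m$ steps we reach a good set which differs from $E$ by a null set.
\end{proof}

The second lemma says that the bodies $K_\lambda$ grow in all directions at all scales. The triangular argument in its proof is modelled on the theory of Lyapunov exponents.

\begin{lem}\label{LemGrowth}
There are $C,a>0$ such that $K_\lambda\subseteq C(\lambda/\lambda')^aK_{\lambda'}$ whenever $1\le\lambda\le\lambda'$.
\end{lem}

\begin{proof}
Apply Lemma \ref{LemMajorant} to $f=w$. For every unit vector $v\in V_0$ we get $\|s\pm v\|\le CR$ and $\|(s\pm v)^-\|\le CR^{-\varepsilon}$. So $cR^\varepsilon v\in K_{R^{1+\varepsilon}}$, that is,
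\begin{equation}\label{EqPower}
c\lambda^\beta\|\ell\|\le h_\lambda(\ell)\le\lambda\|\ell\|,\qquad\beta\coloneqq\varepsilon/(1+\varepsilon).
\end{equation}
Fix a basis $\phi_1,\ldots,\phi_m$ of the dual of $V_0$ and put
$$
d_i(\lambda)\coloneqq\min\{h_\lambda(\phi)\colon\phi\in\phi_i+\spa\{\phi_1,\ldots,\phi_{i-1}\}\}.
$$
By (F2), the function $s\mapsto\|s^-\|^2$ is definable in $\R_{\rm an,exp}$, and hence so are $h_\lambda(\ell)$ and $d_i(\lambda)$. By (F1), $\lambda d_i'(\lambda)/d_i(\lambda)$ has a limit $a_i$ at $+\infty$, and \eqref{EqPower} forces $a_i\in[\beta,1]$. Thus $d_i(t\lambda)/d_i(\lambda)\to t^{a_i}$ for every fixed $t\ge1$.

We claim that there is $L>1$ with $h_{L\lambda}\ge2h_\lambda$ for all $\lambda\ge L$. The lemma follows from this claim by iteration and \eqref{EqNested}. If the claim is false, there are $\lambda_k\ge k$ and functionals $\ell_k$ with $h_{\lambda_k}(\ell_k)=1$ and $h_{k\lambda_k}(\ell_k)<2$. Let $\phi_i^k$ be a minimizer in the definition of $d_i(\lambda_k)$, divided by $d_i(\lambda_k)$. Then $h_{\lambda_k}(\phi_i^k)=1$ and, for all scalars $c_j$ and all $\lambda\ge1$,
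\begin{equation}\label{EqTriangular}
h_\lambda\Big(\sum_{j\le i}c_j\phi_j^k\Big)\ge|c_i|\,\frac{d_i(\lambda)}{d_i(\lambda_k)}.
\end{equation}
Write $\ell_k=\sum_jc_j^k\phi_j^k$. Then $\sum_j|c_j^k|\ge1$, and \eqref{EqTriangular} with $\lambda=\lambda_k$ gives $|c_j^k|\le2^{m-j}$ by descending induction. Passing to a subsequence, $c_j^k\to c_j$, and there is a largest $i$ with $c_i\ne0$. For $1\le t\le k$, \eqref{EqNested} and \eqref{EqTriangular} give
$$
2>h_{t\lambda_k}(\ell_k)\ge|c_i^k|\,\frac{d_i(t\lambda_k)}{d_i(\lambda_k)}-t\sum_{j>i}|c_j^k|.
$$
Letting $k\to\infty$, we get $2\ge|c_i|t^{a_i}$ for all $t\ge1$, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmAnalytic}]
By Lemma \ref{LemGrowth}, the ratios $\lambda_{k+1}/\lambda_k$ in Proposition \ref{PropStall} would be bounded, so the series there could not converge. This proves norm convergence.

We turn to the rate. The domination of the starting point is preserved by one step, so we may still assume $b^0\in B$. The function $g$ of Lemma \ref{LemKey} is then dominated by a subanalytic $f\in X$. Lemma \ref{LemMajorant} with $R=n^{1/4}$ yields
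\begin{equation}\label{EqFixed}
\ip{x^n}g\le\ip{q^n}s+\ip{b^n}{(f\chi_E-s)^+}\le C\big(n^{-1/4}+n^{-\varepsilon/4}\big).
\end{equation}

Put $D_j\coloneqq\delta_{2^j}^2$ and $\sigma_j\coloneqq2^{j/2}\|q^{2^j}\|$. By Lemma \ref{LemEnergy}, $\sigma_j^2\le2(D_{j-1}-D_j)$ for $j\ge1$. By the same lemma, for $2^j\le k\le l\le2^{j+1}$,
$$
\|S^l-S^k\|\le2^{j/2}\sigma_j,\qquad\|b^l-b^k\|^2\le2^j\sum_{i\ge2^j}\|b^{i+1}-b^i\|^2\le\sigma_j^2.
$$
So $Q_0(S^l-S^k)\in C\sigma_jK_{2^{j/2}}$ by Lemma \ref{LemKey} a).

Let $n=2^J$. Choose $\theta\in[2^{-a/2},1)$ such that the right-hand side of \eqref{EqFixed} is $O(\theta^J)$. Splitting $[k,n]$ into dyadic blocks and using Lemma \ref{LemGrowth}, we obtain for all $0\le k\le n$
$$
Q_0(S^n-S^k)\in\rho_JK_{\sqrt n},\qquad\rho_J\coloneqq C\Big(\theta^J+\sum_{j=1}^{J}\theta^{J-j}\sigma_j\Big),
$$
where the term $\theta^J$ accounts for $q^0$ and $q^1$. Parts b) and c) of Lemma \ref{LemKey} now give
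$$
\|x^n\|^2=\ip{x^n}{b^n}\le\ip{x^n}g+m\rho_J\big(\sigma_J+2\|x^n\|\big),
$$
so that $\|x^n\|^2\le C(\theta^J+\rho_J^2)$. By \eqref{EqError} and the Cauchy--Schwarz inequality,
$$
D_J\le C\Big(\theta^J+\sum_{j=1}^J\theta^{J-j}(D_{j-1}-D_j)\Big)\qquad\forall J\ge1.
$$
Let $1<\gamma\le\theta^{-1/2}$ and $T_L\coloneqq\sum_{J=1}^L\gamma^JD_J$. Multiplying by $\gamma^J$ and summing, we find $C_1$, independent of $\gamma$ and $L$, such that
$$
T_L\le C_1\Big(1+\sum_{j=1}^L\gamma^j(D_{j-1}-D_j)\Big)\le C_1\big(1+\gamma D_0+(\gamma-1)T_L\big).
$$
Choose $\gamma$ with $C_1(\gamma-1)\le1/2$. Then $T_L$ is bounded, so $D_J=O(\gamma^{-J})$. Since $\delta_n$ is non-increasing, $\delta_n=O(n^{-\alpha})$ with $\alpha=\frac12\log_2\gamma$.
\end{proof}

Smoothness alone is not enough: it suffices to replace the function $u$ of Remark \ref{RmkPolynomial} by the standard bump function.

\begin{thm}\label{ThmSmooth}
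Let $X=L^2(0,1)$, $B=X^+$ and $A=(\spa\{u,v_1,v_2\})^\perp$, where
$$
u=\exp\Big(-\frac1{t(1-t)}\Big),\qquad v_1=1-2t,\qquad v_2=t(1-t)^3(1-2t).
$$
There is a bounded starting point from which the alternating projection sequences do not converge in norm.
\end{thm}

\begin{proof}
We have $A\cap B=\{0\}$, and we verify the assumptions of Proposition \ref{PropDiverge} for large indices $i$. Write $v_2=\psi v_1$ with $\psi(t)\coloneqq t(1-t)^3$, and put
$$
\sigma_i\coloneqq i^{-30},\qquad\eta_i\coloneqq i^{-18},\qquad y^i(t)\coloneqq\sigma_i^{-3/2}(\sigma_i-t)^+.
$$
Then $\|y^i\|^2=1/3$, $0<\ip{y^i}{v_1}\le\sigma_i^{1/2}$ and
$$
\xi_i\coloneqq\frac{\ip{y^i}{v_2}}{\ip{y^i}{v_1}}=\frac{\sigma_i}3+O(\sigma_i^2).
$$
The function $\psi$ increases on $[0,1/4]$ and decreases on $[1/4,1]$. Let $\tau_i<1/2$ solve $\psi(1-\tau_i)=\xi_i$, so that $\tau_i=3^{-1/3}i^{-10}+O(i^{-20})$. By continuity, there is a closed interval $I_i$ of length $\eta_i$, containing $1-\tau_i$, on which the mean of $\psi$ with weight $|v_1|$ equals $\xi_i$. Define
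$$
z^i\coloneqq y^i+\gamma_i\chi_{I_i},\qquad\gamma_i\coloneqq\frac{\ip{y^i}{v_1}}{\int_{I_i}|v_1|\,dt}.
$$
Then $z^i$ is bounded and orthogonal to $v_1$ and $v_2$, and $\|z^i-y^i\|=O(\sigma_i^{1/2}\eta_i^{-1/2})=O(i^{-6})$. On the support of $z^i$ we have $u\le\exp(-1/(\tau_i+\eta_i))$, whence
$$
\|Qz^i\|\le C\exp\Big(-\frac1{\tau_i+\eta_i}\Big).
$$

Next let $\alpha_i\coloneqq(i+1)^{45}-i^{45}=O(i^{44})$ and
$$
s^i\coloneqq\alpha_i\big((\psi-\xi_i)v_1+M_iu\big)\in V,\qquad M_i\coloneqq\exp\Big(2+\frac1{\tau_i+2\eta_i}\Big).
$$
We estimate the negative part of $y^{i+1}-y^i+s^i$. Outside $(0,\sigma_i)$ this function equals $s^i$.
\begin{itemize}
\item On $(0,\sigma_i)$ we have
$$y^{i+1}-y^i\ge(i+1)^{15}-i^{15}-\alpha_it=\alpha_i\big(\sigma_i/3-t+O(\sigma_i/i)\big),$$
while $(\psi-\xi_i)v_1=t-\sigma_i/3+O(\sigma_i^2)$. The negative part on this interval has norm $O(\alpha_i\sigma_i^{3/2}/i)=O(i^{-2})$.
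\item On $[\sigma_i,1/2]$ and on $[1-\tau_i,1)$ we have $(\psi-\xi_i)v_1\ge0$, so $s^i\ge0$.
\item On $[1/2,1-\tau_i-2\eta_i]$ we have $M_iu\ge1\ge|(\psi-\xi_i)v_1|$, so $s^i\ge0$.
\item On $[1-\tau_i-2\eta_i,1-\tau_i]$ we have $|\psi-\xi_i|=O(\tau_i^2\eta_i)$. The negative part on this interval has norm $O(\alpha_i\tau_i^2\eta_i^{3/2})=O(i^{-3})$.
\end{itemize}
Hence $\|(z^{i+1}-z^i+s^i)^-\|=O(i^{-2})$.

Finally let $\lambda_i\coloneqq i^{46}M_i$. This sequence is eventually increasing, because $\tau_i+2\eta_i=3^{-1/3}i^{-10}+O(i^{-18})$. We have $\|s^i\|/\lambda_i=O(i^{-2})$ and
$$
\lambda_i\|Qz^i\|\le Ci^{46}\exp\Big(-\frac{\eta_i}{(\tau_i+\eta_i)(\tau_i+2\eta_i)}\Big)\le Ci^{46}e^{-i^2}.
$$
So $\sum_i\varepsilon_i<\infty$, as required.
\end{proof}

\begin{rmk}
Two questions remain. Proposition \ref{PropStall} gives a finite-dimensional condition which is necessary for the failure of norm convergence, and we do not know whether the family $\{K_\lambda\}$ can be used to characterize this failure. Moreover, the exponent $\alpha$ produced by our proof of Theorem \ref{ThmAnalytic} is not explicit and may depend on the starting point. For polynomial constraints, it would be interesting to bound it in terms of the degrees and the number of variables.
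\end{rmk}

\end{document}
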